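# Generative Datalog with Infinite Outcomes and Dependent Draws

Claude

*Autonomous unpublished manuscript*

## Abstract

Bárány, ten Cate, Kimelfeld, Olteanu and Vagena proved that a Datalog program with independent discrete draws defines a unique probability measure on its possibly infinite outcomes, and that every fair chase produces this measure. The later extensions to continuous distributions and to negation merge all infinite outcomes into one error event.

We determine exactly when the theorem holds with infinite outcomes retained. Programs and inputs are finite, and each draw may follow any Borel distribution, which may depend on everything derived so far. We prove that all fair chases agree if and only if, almost everywhere, any two pending draws commute. The measure is then the unique solution of a product formula, on a standard Borel space generated by conjunctive queries. Independent draws always commute. Conversely, every probability measure on the outcomes, including every posterior, is generated by commuting draws.

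We also show that events counting tuples of facts of bounded length do not suffice for this semantics, and that commuting draws cannot always be simulated by independent ones. For draws that are independent given the lower strata, chase independence extends to stratified negation and aggregation over infinite relations.

## 1. Introduction

A probabilistic program describes a prior by a generative process, and a posterior by observations on that process. Bárány et al. [2] showed how to write both parts in Datalog. A rule may draw a value in its head, and the program denotes a distribution over the minimal solutions of an associated existential program. Their main result [2, Theorems 5.2 and 5.7] says that this distribution exists, is determined by a product formula, and is produced by every fair chase, even when solutions are infinite.

The result assumes that distributions are discrete and that draws are independent given their parameters. Section 7 of [2] asks for continuous and multivariate distributions. It also asks for distributions whose parameters are entire relations, including the cyclic case, in which a relation depends on draws that it parameterizes. The following program illustrates the difficulties.

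$$
\begin{aligned}
\mathrm{Point}(x)&\leftarrow \mathrm{Start}(x)\\
\exists y\ \mathrm{Next}(x,y)&\leftarrow \mathrm{Point}(x)\\
\mathrm{Point}(y)&\leftarrow \mathrm{Next}(x,y)
\end{aligned}
\tag{1}
$$

Let $y$ be the value of a Gaussian process at $x$, drawn conditionally on the $\mathrm{Next}$-facts derived so far. The program follows trajectories of one random function. Its outcome is almost surely infinite, and each draw changes the distributions of the pending ones. Which sets of outcomes have a probability? Does it matter how the trajectories are interleaved?

We answer these questions for all Borel distributions that depend on the current finite instance.

- **An exact criterion (Theorem 3.7).** Three properties are equivalent: all fair chases agree, the product formula has a solution, and pairs of pending draws commute almost everywhere. The solution is unique. In particular, the theorem of [2] holds for independent draws from arbitrary Borel distributions (Corollary 3.9).
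- **A converse (Theorem 3.8).** Every probability measure on the outcomes comes from commuting draws. Posteriors can therefore be chased without backtracking, although the required distributions need not be computable.
- **Two lower bounds (Section 5).** The event spaces used in earlier work are too coarse for infinite continuous outcomes. Moreover, hidden variables cannot always reduce dependent draws to independent ones.
- **Stratified programs (Theorem 7.2).** If draws are independent given the lower strata, their distributions may read completed infinite relations of those strata.

One cannot prove these results simply by sampling all answers in advance. Even a family of independent fair coins indexed by the reals has no jointly measurable version (see [9, Section 2.3]). Our proof instead replays finite derivations against a running chase, and shows that the value of the replay is a martingale.

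**Related Work.** The closest work is that of Grohe, Kaminski, Katoen and Lindner [7]. They prove chase independence for independent continuous draws, in the framework of [8]. Their outputs are finite instances, and all infinite runs are mapped to one error event. Alviano, Lanzinger, Morak and Pieris [1] adopt the same convention for discrete programs with stable negation. We retain the distribution on infinite outcomes, characterize it without reference to a chase, and allow dependent draws. We do not treat unstratified negation.

In the discrete case, Theorems 3.7 and 3.8 are close relatives of results of Varacca, Völzer and Winskel [16]. They relate valuations on confusion-free event structures, with or without independence, to probabilities on runs. Paquet and Winskel [13] develop measurable event structures for game semantics. In discrete probabilistic rewriting, diamond properties are known to give unique limit distributions on normal forms [4, 5].

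Reusing a draw for a repeated argument is the stochastic memoization of Church [6]. Commutativity is identified as the essential property of stateful random primitives in [14], and is studied for memoization in [9]. Proposition 5.1 rests on the known degeneracy of counting events for dense countable random sets [12, 15].

**Organization.** Section 2 fixes terminology. Section 3 states the main theorems, and Section 4 proves them by means of the chase. Section 5 gives the lower bounds, and Section 6 treats observations. Section 7 presents extensions, and Section 8 concludes. The remaining proofs are in the appendix.

## 2. Preliminaries

**Schemas and instances.** Schemas are finite, and facts have real entries. A program has disjoint extensional (EDB) and intensional (IDB) schemas. An *input* is a finite set of EDB facts. We write $s+f$ for $s\cup\{f\}$.

**Datalog programs.** The last $v(S)\ge0$ attributes of each IDB symbol $S$ are its *value attributes*. A *program* $\mathcal G$ is a finite set of rules
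$$\exists \mathbf y\ S(\mathbf t,\mathbf y)\leftarrow\varphi .$$
Here $S$ is an IDB symbol, $\varphi$ is a possibly empty conjunction of atoms, $\mathbf t$ consists of constants and variables of $\varphi$, and $\mathbf y$ consists of $v(S)$ distinct new variables. Ordinary Datalog rules have $v(S)=0$. The existential programs constructed in [2] and [7] have this form, up to the order of attributes.

A *solution* for an input $I$ is a set of facts that contains $I$ and satisfies all rules.

**Probability spaces.** A *kernel* is a measurable family of probability measures. We use three standard facts about standard Borel spaces $X$ and $Y$ [10, 11].

- **(F1)** A measure on $X\times Y$ with $\sigma$-finite marginal $\rho$ on $X$ has the form $\rho(\mathrm dx)\,\kappa(x;\mathrm dy)$ for a kernel $\kappa$, which is unique $\rho$-almost everywhere.
- **(F2)** For every kernel $\kappa$ from $X$ to $Y$ there is a Borel map $Q$ such that $Q(x,U)$ has law $\kappa(x)$ when $U$ is uniform on $[0,1]$.
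- **(F3)** A countable family of Borel sets that separates the points of $X$ generates its $\sigma$-algebra.

## 3. Generative Datalog with Dependent Draws

Fix a program $\mathcal G$ and an input $I$.

### 3.1 Samplers

A *key* is an expression $k=S(\mathbf a)$ that specifies the non-value attributes of an IDB fact. For $b\in\mathbb R^{v(S)}$, let $k\langle b\rangle$ be the fact $S(\mathbf a,b)$. If $v(S)=0$, there is exactly one such $b$. In a set $s$ of facts, the key $k$ is

- *requested* if it is the key of the head of a rule instance whose body holds in $s$;
- *answered* if $k\langle b\rangle\in s$ for some $b$;
- *active* if it is requested and not answered.

We write $\mathrm{Act}(s)$ for the set of active keys, and $s(k)$ for the answer when it is unique. A requested key stays requested as $s$ grows.

A *derivation* is a finite sequence $D=(f_1,\dots,f_n)$ in which each $f_j$ answers a key active in $I\cup\{f_1,\dots,f_{j-1}\}$. The set $\bar D=I\cup\{f_1,\dots,f_n\}$ is a *state*. We write $D\subseteq J$ for $\bar D\subseteq J$, and $\varnothing$ for the empty derivation.

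A state answers each key at most once, and its number of active keys is bounded by a function of its size. We order keys and facts lexicographically, and represent finite sets by sorted lists. All the notions above are decided on finite sets by finitely many comparisons. Hence derivations and states form standard Borel spaces, and "the $i$th active key" is a Borel partial function.

**Definition 3.1 (Sampler).** A *sampler* is a kernel $\kappa$ that assigns a distribution $\kappa(s,k)$ on answers to every state $s$ and every $k\in\mathrm{Act}(s)$. It is *memoryless* if $\kappa(s,k)=\delta(k)$ for a kernel $\delta$ defined on all keys.

The parameters of a distribution are part of the key, so the samplers of [2] and [7] are memoryless.

**Example 3.2.** For Program (1), take a Borel covariance function whose Gram matrices at distinct points are positive definite. Let $p(s)$ be the resulting centered Gaussian density of the answers in the $\mathrm{Next}$-facts of $s$, with $p(s)=1$ if there are none. The Gaussian process sampler on $\mathrm{Next}$-keys is
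$$\kappa(s,k;\mathrm db)=\frac{p(s+k\langle b\rangle)}{p(s)}\,\mathrm db .$$

For a relation that parameterizes its own draws, let $v(S)=1$, and let $\nu_0$ be a nonzero finite measure on $\mathbb R$. Let $\nu_s$ be $\nu_0$ plus a point mass $\varepsilon_b$ for each fact $S(\mathbf a,b)\in s$, and let $n_s$ be its total mass. Drawing answers to $S$-keys from $\nu_s/n_s$ gives the Pólya urn of [3]. ∎

### 3.2 Possible Outcomes

A *possible outcome* is an inclusion-minimal solution. Let $\Omega$ be the set of possible outcomes. Unlike [2], we do not require answers to have positive probability, so $\Omega$ does not depend on the sampler.

A *level sequence* starts with $J_0=I$, and obtains $J_{n+1}$ from $J_n$ by adding exactly one answer for each key in $\mathrm{Act}(J_n)$. The following lemma adapts [2, Theorem 5.3].

**Lemma 3.3.**

1. *A solution obtained from $I$ by a finite or transfinite sequence of steps, each answering a currently active key, is a possible outcome.*
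2. *Taking unions is a bijection from level sequences to $\Omega$. In particular, an outcome answers each key at most once.*
3. *Let $J\in\Omega$ have levels $J_n$, and let $D\subseteq J$ be a derivation of length $n$. Then $D\subseteq J_n$, and $J_{n+1}$ answers every key in $\mathrm{Act}(\bar D)$.*

Let $\mathcal F$ be the $\sigma$-algebra on $\Omega$ generated by the *query events*
$$\{J: J\models\exists\mathbf x\,(\varphi(\mathbf x)\wedge\mathbf x\in B)\},$$
where $\varphi$ is a conjunction of atoms and $B$ is a Borel set.

**Theorem 3.4.** *The space $(\Omega,\mathcal F)$ is standard Borel, and $\mathcal F$ is generated by the maps $J\mapsto J_n$. Every first-order sentence with Borel built-in predicates, with quantifiers over the active domain, defines an event in $\mathcal F$.*

### 3.3 Probabilistic Semantics

In [2], the probability that the outcome contains a given derivation is the product of the probabilities of its draws. With continuous draws both quantities are typically zero, so we turn both into measures.

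The *weight measure* $W$ of a sampler $\kappa$ gives mass one to $\varnothing$. For Borel $g\ge0$ on derivations of length $n+1$, it is defined by
$$
\int g\,\mathrm dW=\int_{|D|=n}W(\mathrm dD)\sum_{k\in\mathrm{Act}(\bar D)}\int\kappa(\bar D,k;\mathrm db)\,g(D\cdot k\langle b\rangle).
\tag{2}
$$
The *intensity* of a probability measure $\mu$ on $(\Omega,\mathcal F)$ is the measure on derivations given by
$$M_\mu(A)=\int\#\{D\in A:D\subseteq J\}\ \mu(\mathrm dJ).$$
The integrand is measurable by Lemma 3.3(3). Both measures are finite on the derivations of each length.

The *product formula* is the equation $M_\mu=W$. On a singleton $\{D\}$ it is exactly the condition of [2, Theorem 5.2].

**Definition 3.5 (Commuting sampler).** The *diamond* holds at a state $s$ if, for all distinct $k,l\in\mathrm{Act}(s)$,
$$
\kappa(s,k;\mathrm db)\,\kappa(s+k\langle b\rangle,l;\mathrm dc)=\kappa(s,l;\mathrm dc)\,\kappa(s+l\langle c\rangle,k;\mathrm db)
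\tag{3}
$$
as measures on pairs $(b,c)$. The sampler *commutes* if the diamond holds at $\bar D$ for $W$-almost every $D$.

Equation (3) can be tested on rational boxes, so the states at which the diamond holds form a Borel set.

**Example 3.6.** Both samplers of Example 3.2 commute, provided that the other symbols are sampled memorylessly. For two Gaussian process draws, both sides of (3) have density $p(s+k\langle b\rangle+l\langle c\rangle)/p(s)$. For two urn draws, both sides equal the symmetric measure
$$\frac{\nu_s(\mathrm db)\,\bigl(\nu_s(\mathrm dc)+\varepsilon_b(\mathrm dc)\bigr)}{n_s(n_s+1)} .$$

In contrast, suppose that an urn draws colors in proportion to their *squared* counts. Let colors $0$ and $1$ have counts $1$ and $2$. The answers $(b,c)=(0,1)$ then have probability $1/10$ in one order and $2/25$ in the other. ∎

We can now state the main theorem. A fair chase, defined formally in Section 4, answers active keys one at a time and postpones none forever.

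**Theorem 3.7.** *For every program, finite input and sampler $\kappa$, the following are equivalent.*

- *(a) The sampler $\kappa$ commutes.*
- *(b) Some probability measure $\mu$ on $(\Omega,\mathcal F)$ satisfies $M_\mu=W$.*
- *(c) The results of all fair chases have the same law on $(\Omega,\mathcal F)$.*

*When these hold, the measure in (b) is unique and equals the law in (c). We denote it by $\mu_\kappa$.*

**Theorem 3.8.** *Every probability measure $\mu$ on $(\Omega,\mathcal F)$ equals $\mu_\kappa$ for a commuting sampler $\kappa$. Any two such samplers agree at $\bar D$ for $M_\mu$-almost every $D$.*

Thus, for a fixed program and input, commuting samplers and probability measures on outcomes correspond one to one, up to null sets. The earlier semantics are recovered as follows.

**Corollary 3.9.** *Every memoryless sampler $\delta$ commutes. Moreover:*

1. *The measure $\mu_\delta$ is unchanged if $\mathcal G$ is replaced by a logically equivalent program with the same schemas and value attributes.*
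2. *For the discrete programs of [2], it restricts to the probability space defined there.*
3. *Any chase, fair or not, stops with a result in $A\in\mathcal F$ with probability $\mu_\delta\{J\in A:J\text{ is finite}\}$. Hence the semantics of [7] on input $I$ is the finite part of $\mu_\delta$ for their existential program.*

## 4. Chasing with Dependent Draws

**Chase.** A *chase* is a sequence of random states $s_0=I,s_1,\dots$ adapted to a filtration $(\mathcal H_t)$. If $s_t$ has no active key, the chase has *stopped*, and $s_{t+1}=s_t$. Otherwise it selects an $\mathcal H_t$-measurable key $k_t\in\mathrm{Act}(s_t)$ and sets $s_{t+1}=s_t+k_t\langle b_t\rangle$. The conditional law of $b_t$ given $\mathcal H_t$ is $\kappa(s_t,k_t)$. The selection may thus use the whole history as well as private randomness.

**Fairness.** A chase is *fair* if, almost surely, every key that becomes active is eventually answered. Its *result* $J=\bigcup_ts_t$ is then almost surely a solution, and hence an outcome by Lemma 3.3. The result is $\mathcal F$-measurable, since a query event holds in $J$ exactly when its query holds in some $s_t$.

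Fair chases exist: keep the active keys in a first-in, first-out queue, and draw answers using (F2). In the same way, any almost surely finite initial part of a chase can be continued fairly.

**Properties of the chase.** We need three lemmas. The first gives uniqueness.

**Lemma 4.1.** *A probability measure on $(\Omega,\mathcal F)$ is determined by its intensity.*

*Proof.* Let $A_n$ be the Borel set of derivations that split into $n$ consecutive, possibly empty blocks, each of which answers in increasing order exactly the keys active at its start. By Lemma 3.3, an outcome $J$ contains exactly one member of $A_n$, and the state of that member is $J_n$. Therefore
$$\mu\{J:J_n\in B\}=M_\mu\{D\in A_n:\bar D\in B\}.$$
Earlier levels are Borel functions of $J_n$, so the events $\{J_n\in B\}$ form an algebra. This algebra generates $\mathcal F$ by Theorem 3.4. ∎

**Lemma 4.2.** *A sampler commutes if and only if there is a Borel set $\Gamma$ of states such that:*

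1. *$I\in\Gamma$, and the diamond holds at every state in $\Gamma$;*
2. *if $s\in\Gamma$ and $k\in\mathrm{Act}(s)$, then $s+k\langle b\rangle\in\Gamma$ for $\kappa(s,k)$-almost every $b$.*

*Proof.* Given $\Gamma$, induction on (2) shows that $\bar D\in\Gamma$ for $W$-almost every $D$.

Conversely, let $u_0$ be the indicator of the states at which the diamond fails, and put
$$u_{n+1}(s)=\sum_{k\in\mathrm{Act}(s)}\int\kappa(s,k;\mathrm db)\,u_n(s+k\langle b\rangle).$$
If $\kappa$ commutes, then $u_n(I)=\int_{|D|=n}u_0(\bar D)\,W(\mathrm dD)=0$ for every $n$. Take $\Gamma=\{s:u_n(s)=0\text{ for all }n\}$. ∎

We extend $\kappa$ to all requested keys: if $s$ answers $k$, let $\kappa(s,k)$ be the point mass at $s(k)$. For $s\in\Gamma$, Equation (3) then holds for *any* two requested keys. If one of them is answered, both sides are the same product measure. If they are equal, both sides are the image of $\kappa(s,k)$ on the diagonal.

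Fix $m$ and a bounded Borel function $g$ on derivations of length $m$, and put
$$N_g(J)=\sum_{D\subseteq J,\ |D|=m}g(D).$$
For a state $s$ and a derivation $D\subseteq s$ of length at most $m$, define the *replay value* $H(s,D)$ as follows. If $|D|=m$, it is $g(D)$. Otherwise,
$$
H(s,D)=\sum_{k\in\mathrm{Act}(\bar D)}\int\kappa(s,k;\mathrm db)\,H(s+k\langle b\rangle,\ D\cdot k\langle b\rangle).
$$
The replay extends $D$ in every order, reusing the answers in $s$ and drawing the missing ones. It is well defined because keys active in $\bar D$ are requested in $s$. It is Borel, and it is bounded uniformly in $s$, because the number of summands is bounded in terms of $|D|$.

**Lemma 4.3.** *Suppose that $\kappa$ commutes, and let $\Gamma$ be as in Lemma 4.2.*

1. *$H(I,\varnothing)=\int g\,\mathrm dW$.*
2. *If $J\in\Omega$ and $J_m\subseteq s\subseteq J$, then $H(s,\varnothing)=N_g(J)$.*
3. *If $s\in\Gamma$ and $l$ is requested in $s$, then*
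$$\int\kappa(s,l;\mathrm dc)\,H(s+l\langle c\rangle,D)=H(s,D).$$

*Proof.* In the recursion from $(I,\varnothing)$ we always have $s=\bar D$, so it unfolds to (2). This gives part 1.

In part 2, Lemma 3.3(3) shows that every key met by the recursion is already answered in $J_m$. The recursion therefore lists exactly the derivations of length $m$ contained in $J$.

We prove part 3 by downward induction on $|D|$. It is trivial for $|D|=m$. Otherwise, expand $H$ on the left and apply (3) to each summand. This gives
$$
\sum_{k\in\mathrm{Act}(\bar D)}\int\kappa(s,k;\mathrm db)\int\kappa(s+k\langle b\rangle,l;\mathrm dc)\,H(s+k\langle b\rangle+l\langle c\rangle,\ D\cdot k\langle b\rangle).
$$
For almost every $b$, the state $s+k\langle b\rangle$ lies in $\Gamma$, and it requests $l$. By induction, the inner integral equals $H(s+k\langle b\rangle,D\cdot k\langle b\rangle)$. The sum is then $H(s,D)$. ∎

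### 4.1 Proof of Theorem 3.7

**(a) implies (b) and (c).** Take any fair chase, with result $J$. By Lemma 4.2, almost surely every $s_t$ lies in $\Gamma$. By Lemma 4.3(3), the sequence $H(s_t,\varnothing)$ is a bounded martingale.

The finite set $J_m$ is contained in $s_t$ for all large $t$. By Lemma 4.3(2), the martingale is therefore eventually equal to $N_g(J)$. Bounded convergence gives
$$\mathbb E\,N_g(J)=H(I,\varnothing)=\int g\,\mathrm dW.$$
Since $m$ and $g$ were arbitrary, the law of $J$ has intensity $W$. This proves (b). Lemma 4.1 gives (c) and the final assertion of the theorem.

**(c) implies (b).** Let $\mu$ be the common law. For a sequence $w=(w_1,\dots,w_n)$ of positive integers, let $\mathcal D_w$ consist of the derivations of length $n$ whose $j$th fact answers the $w_j$th key active at that point, for every $j$. These countably many sets partition the derivations. An outcome contains at most one member of each, because its answers are unique.

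Consider a chase that follows $w$ for as long as the prescribed key exists, and then continues fairly. By (2), its first $n$ steps form a member of a Borel set $A\subseteq\mathcal D_w$ with probability $W(A)$. By uniqueness of answers, its result contains $D\in\mathcal D_w$ exactly when its first $n$ steps are $D$. Hence $M_\mu(A)=W(A)$. Summing over $w$ gives (b).

**(b) implies (a).** For Borel $h\ge0$, consider
$$
\int\mu(\mathrm dJ)\sum_{D\subseteq J}\ \sum_{\substack{k,l\in\mathrm{Act}(\bar D)\\k\ne l}}h\bigl(D,k,l,J(k),J(l)\bigr).
\tag{4}
$$
The summands correspond one to one to the derivations $D\cdot k\langle b\rangle\cdot l\langle c\rangle\subseteq J$ with $l\in\mathrm{Act}(\bar D)$. By the product formula and (2), the quantity (4) equals
$$\int W(\mathrm dD)\sum_{k\ne l}\iint h(D,k,l,b,c)\,\kappa(\bar D,k;\mathrm db)\,\kappa(\bar D+k\langle b\rangle,l;\mathrm dc).$$
Counting the derivations $D\cdot l\langle c\rangle\cdot k\langle b\rangle$ instead gives the same expression with the other side of (3). Since $h$ is arbitrary, uniqueness in (F1) yields (3) for $W$-almost every $D$. ∎

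### 4.2 Proof of Theorem 3.8

We disintegrate a counting measure, as in the usual construction of Palm kernels [10]. We count states rather than derivations, so that the sampler does not depend on the order of earlier draws.

Let $J$ have law $\mu$, and define
$$C(A)=\mathbb E\,\#\{(s,k):s\subseteq J\text{ is a state},\ k\in\mathrm{Act}(s),\ (s,k,J(k))\in A\}.$$
This measure is finite on the states of each size. Apply (F1), separately for each relation symbol, to obtain a sampler $\kappa$ such that
$$
\mathbb E\sum_{s\subseteq J}\sum_{k\in\mathrm{Act}(s)}h(s,k,J(k))=\mathbb E\sum_{s\subseteq J}\sum_{k\in\mathrm{Act}(s)}\int\kappa(s,k;\mathrm db)\,h(s,k,b)
$$
for all Borel $h\ge0$.

Given $g\ge0$ on derivations of length $n+1$, substitute the finite sum
$$h(s,k,b)=\sum_{D:\ |D|=n,\ \bar D=s}g(D\cdot k\langle b\rangle).$$
The resulting identity is (2) with $M_\mu$ in place of $W$. Since $M_\mu\{\varnothing\}=1$, induction gives $M_\mu=W$. By Theorem 3.7, $\kappa$ commutes and $\mu_\kappa=\mu$.

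Any other sampler for $\mu$ also satisfies (2) with $W=M_\mu$. By (F1), it agrees with $\kappa$ almost everywhere. ∎

### 4.3 Proof of Corollary 3.9

Both sides of (3) equal $\delta(k)\otimes\delta(l)$, so $\delta$ commutes.

For part 1, two equivalent programs and their union have the same solutions, and hence the same space $(\Omega,\mathcal F)$. A fair chase of either program is a chase of the union. It is fair for the union because its result is a solution. Now apply Theorem 3.7 to the union.

For part 2, the outcomes of [2] are those that use only facts from a fixed countable set, and they have probability one. Only countably many keys matter, so $\delta$ may be taken to be Borel. On these outcomes, every query event is a countable union of events $\{J\supseteq F\}$ with $F$ finite, and each such event is a query event. The two $\sigma$-algebras therefore agree. The measures agree by the product formula and the uniqueness in [2, Theorem 5.2].

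For part 3, follow the given chase for $t$ steps and then continue fairly. The result has at most $|I|+t$ facts exactly when the original chase has stopped by time $t$. In that case the two results coincide. Now let $t\to\infty$. ∎

## 5. Limits of Simpler Semantics

The events of [2] are generated by the presence of individual facts. Those of [7, 8] are generated by counting the facts in Borel sets. For infinite continuous outcomes neither choice suffices, even if we count tuples of facts.

Let $\mathcal F_r$ be generated by the functions that count the $r$-tuples of facts of $J$ in a Borel set. Both earlier kinds of events belong to $\mathcal F_1$.

**Proposition 5.1.** *There is a two-rule program with independent uniform draws such that, for every $r\ge1$, some query event with $r+1$ atoms has probability $1/2$ and is independent of $\mathcal F_r$. In particular, this event is not in the completion of $\mathcal F_r$.*

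Next, the Pólya urn can be simulated by drawing a hidden random measure and then sampling from it independently [3]. One might expect a similar reduction for every commuting sampler. We show that there is none.

Consider the rule $\exists y\,\mathrm{Col}(x,y)\leftarrow V(x)$ with the following sampler. If some already colored $x'$ satisfies $x-x'\in\mathbb Q$, copy the color of the least such $x'$. Otherwise, draw a fair bit.

**Theorem 5.2.** *This sampler commutes on every input. However, no program with a memoryless sampler gives $\mathrm{Col}$ the same law on all inputs of at most two facts, whatever auxiliary IDB relations and Borel distributions it uses.*

## 6. Probabilistic-Programming Datalog

In [2, Section 6], an input is *legal* if the observations define a measurable event of positive probability. That section also asks when the posterior can be generated by a chase without backtracking. Once samplers may read the state, it always can.

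**Corollary 6.1.** *Fix a program, a finite input and a commuting sampler $\kappa$.*

1. *Every finite set $\Phi$ of sentences as in Theorem 3.4 defines an event. If its probability is positive, there is a commuting sampler for the same rules under which every fair chase has law $\mu_\kappa(\,\cdot\mid\Phi)$.*
2. *For every measurable map $O$ from $\Omega$ to a standard Borel space, regular conditional laws $\mu_\kappa(\,\cdot\mid O=o)$ exist and are unique for almost every $o$. Each is generated by a commuting sampler.*

*Proof.* Theorem 3.4 gives measurability. It also allows us to apply (F1) to the joint law of $O(J)$ and $J$. Apply Theorem 3.8 to each conditional law. ∎

Part 2 covers observations of continuous values, which individually have probability zero. Both parts assert existence, and give no algorithm.

## 7. Extensions and Future Work

### 7.1 Transfinite Chases

Fairness forbids completing one infinite relation before starting another. For memoryless samplers we can lift this restriction.

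A *long chase* is defined like a chase, except that its steps are indexed by a fixed countable ordinal $\gamma$, it may idle at any step, and it takes unions at limits. It is *complete* if its result $s_\gamma$ is almost surely a solution.

**Theorem 7.1.** *For a memoryless sampler $\delta$, the result of every complete long chase has law $\mu_\delta$.*

### 7.2 Reading Infinite Relations

Call a set $A$ of IDB symbols *closed* if rules with heads in $A$ use no other IDB symbols. These rules form a program $\mathcal G_A$. An outcome $J$ restricts, level by level, to an outcome $J|A$ of $\mathcal G_A$.

A *stratified sampler* assigns to each IDB symbol $S$ a closed set $\mathrm{rd}(S)$ and a kernel $\delta(K,k)$. Here $k$ is an $S$-key and $K$ is a possibly infinite outcome of $\mathcal G_{\mathrm{rd}(S)}$. We require that there be a *stratification*, that is, a chain of closed sets $\emptyset=A_0\subset\dots\subset A_r$ that exhausts the IDB schema and satisfies $\mathrm{rd}(S)\subseteq A_{i-1}$ for all $S\in A_i\setminus A_{i-1}$.

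A *stratified chase* has $r$ phases, each of countable ordinal length. Phase $i$ answers only keys of symbols $S\in A_i\setminus A_{i-1}$. It draws from $\delta(K|\mathrm{rd}(S),k)$, where $K$ is the result of the earlier phases. It must almost surely end in a solution of $\mathcal G_{A_i}$. Such phases exist, by dovetailing the countably many rule instances.

**Theorem 7.2.** *For a stratified sampler, all stratified chases, under all stratifications, have the same law on $(\Omega,\mathcal F)$.*

This covers safe stratified negation. Replace a body $\varphi\wedge\neg R(\mathbf t)$ by $\varphi\wedge T(\mathbf t,0)$ for a new symbol $T$, and add the rule $\exists y\,T(\mathbf t,y)\leftarrow\varphi$. Answer $T(\mathbf a)$ by the truth value of $R(\mathbf a)$ in $K$.

Counts, suprema and nonnegative sums over a lower relation are handled in the same way, with a code for infinite values. They are measurable because they are monotone limits over the levels. By Theorem 3.8, the resulting law is also produced by ordinary fair chases under a commuting sampler.

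### 7.3 Open Directions

We have not treated unstratified negation over infinite outcomes, or transfinite chases for general commuting samplers. It also remains to find useful classes of programs for which commutation is decidable and posterior samplers are computable.

## 8. Concluding Remarks

For finite programs and inputs, the theorem of Bárány et al. needs neither discrete distributions nor independent draws. Its conclusion holds precisely when pairs of pending draws commute almost everywhere. Under this local condition, the product formula determines the law of all outcomes, finite and infinite, and every law on the outcomes arises in this way.

## Appendix A. Additional Proofs

### A.1 Proof of Lemma 3.3

Let $J$ be as in part 1. It answers each key at most once. Suppose that $K\subsetneq J$ is a solution, and let $f$ be the first added fact outside $K$. All earlier facts lie in $K$, so $K$ requests the key of $f$ and must answer it. The only available answer is $f$, a contradiction.

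For part 2, the union of a level sequence is a solution, because rule bodies are finite. By part 1 it is an outcome. Conversely, we can build a level sequence inside any outcome $J$, since $J$ answers all the keys that it requests. The union of this sequence is a solution, and so equals $J$. Thus $J$ has unique answers, which makes the sequence unique.

Part 3 follows by induction on $n$. If $D\subseteq J_n$, then every key active in $\bar D$ is requested in $J_n$. Its unique answer in $J$ therefore lies in $J_{n+1}$. ∎

### A.2 Proof of Theorem 3.4

Level sequences form a Borel subset of a countable power of the space of states. Hence the $\sigma$-algebra $\mathcal F'$ generated by the levels makes $\Omega$ standard Borel. A query holds in $J$ exactly when it holds in some $J_n$, so $\mathcal F\subseteq\mathcal F'$.

For equality, by (F3) it suffices to separate outcomes by countably many query events. We use those whose constants occur in $\mathcal G$ or $I$, and whose Borel condition restricts some variables to a rational box.

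Let $J\ne J'$, and choose $n$ with $J_n=J'_n$ and $J_{n+1}\ne J'_{n+1}$. Some $k\in\mathrm{Act}(J_n)$ has $J(k)\ne J'(k)$. Take a derivation $f_1,\dots,f_m$ of the state $J_n$, and put $f_{m+1}=k\langle J(k)\rangle$.

Turn each $f_j$ into an atom by placing new variables in its value attributes. Every entry of its key is a constant of $\mathcal G$ or $I$, or equals a value entry of an earlier fact. Keep it in the first case, and otherwise replace it by the corresponding variable. Finally, restrict the value variables of the last atom to a rational box that contains $J(k)$ but not $J'(k)$.

This query holds in $J$. In $J'$, uniqueness of answers forces the first $m$ atoms, one after another, to match $f_1,\dots,f_m$. It then forces the last atom to match $k\langle J'(k)\rangle$. Hence the query fails in $J'$.

For the last assertion, listing the levels in order enumerates the active domain by countably many measurable partial functions of $J$. Atomic formulas in these functions are measurable, and quantifiers become countable unions and intersections. ∎

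### A.3 Proof of Proposition 5.1

Take the empty input and the rules
$$\exists y\,R(0,y)\leftarrow\mathrm{true},\qquad\exists z\,R(y,z)\leftarrow R(x,y),$$
with answers uniform on $(0,1)$. Almost surely, the outcome consists of the distinct facts $f_i=R(X_i,X_{i+1})$ for $i\ge0$, where $X_0=0$ and $X_1,X_2,\dots$ are independent and uniform.

Let $Z_B$ count the $r$-tuples of facts in a Borel set $B$. We show that $Z_B$ is almost surely a function of $X_1,\dots,X_r$.

For $\tau\in\mathbb N^r$, let $f_\tau$ be the corresponding tuple of facts, and let $q\le r$ be the least natural number missing from $\tau$. Call $\tau$ *initial* if all its entries are below $q$. There are finitely many initial tuples, and for them $f_\tau$ is a function of $X_1,\dots,X_r$.

For any other $\tau$, put $p_\tau=\Pr(f_\tau\in B\mid X_1,\dots,X_q)$. Entries below $q$ involve only $X_0,\dots,X_q$, and entries above $q$ involve only later variables. Shift the entries above $q$ by successive multiples of $\max\tau+2$. This gives infinitely many tuples of facts that, given $X_1,\dots,X_q$, lie in $B$ independently and with probability $p_\tau$ each.

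Thus, almost surely, $Z_B=\infty$ if some $p_\tau$ is positive. Otherwise, almost surely, $Z_B$ counts only initial tuples. This proves the claim.

Consequently, every event of $\mathcal F_r$ agrees almost surely with an event determined by $X_1,\dots,X_r$. It is therefore independent of $\{X_{r+1}<1/2\}$. The latter is a query event, expressed by a path of $r+1$ atoms starting at $0$. ∎

### A.4 Proof of Theorem 5.2

For commutation, apply Lemma 4.2 to the set of states in which points with rational difference have equal colors. Two active keys from different classes of $\mathbb R/\mathbb Q$ do not affect each other. Two from the same class receive equal colors, with the same law in either order.

Suppose now that a program with a memoryless sampler $\delta$ gives the same laws. Choose $Q$ for $\delta$ as in (F2).

**Two coupled runs.** For $x\in[0,1]$ and a sequence $u\in[0,1]^{\mathbb N}$ of seeds, let $\rho(x,u)$ be the queue chase on $\{V(x)\}$ that answers its $j$th key $k_j(x,u)$ by $Q(k_j(x,u),u_j)$. Cut it off at the first $\mathrm{Col}$-fact, and put $k_j=\bot$ after it ends. The key $k_j(x,u)$ is a Borel function of $x,u_1,\dots,u_{j-1}$.

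Let $Z=(U,U')$ consist of two independent sequences of independent uniform seeds. By assumption, $\rho(x,U)$ almost surely ends with a fact $\mathrm{Col}(x,c)$.

For a second point $y$, define seeds $U^*$ recursively. Put $U^*_j=U_i$ if $k_j(y,U^*)=k_i(x,U)\ne\bot$, and put $U^*_j=U'_j$ if there is no such $i$. Perform $\rho(x,U)$ and then $\rho(y,U^*)$. A repeated key receives the same answer as before, and every other key receives a fresh draw. With repetitions skipped, this is the beginning of a chase on $\{V(x),V(y)\}$.

The second run has the same law as $\rho(y,U)$. Indeed, its first $N$ steps can be read from the result of a fair continuation, by starting at $\{V(y)\}$ and looking up answers. By Theorem 3.7, we may compute their law from a chase that begins with $\rho(y,U)$ instead.

Hence the second run almost surely ends with a fact $\mathrm{Col}(y,c')$, and
$$
\Pr(c\ne c')=\begin{cases}0&\text{if }x-y\in\mathbb Q,\\1/2&\text{otherwise.}\end{cases}
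\tag{5}
$$

**Approximating an independent pair.** Let $X$ and $Y$ be uniform on $[0,1]$, with $X,Y,Z$ independent. Let $Y_n$ have the first $n$ binary digits of $Y$ and the remaining digits of $X$. Then $Y_n$ is uniform, $Y_n-X$ is rational, and $|Y_n-Y|\le2^{-n}$.

By Lusin's theorem, a real Borel function $h$ on $[0,1]$ is uniformly continuous on a compact set of measure arbitrarily close to one. Since $Y_n$ and $Y$ are both uniform,
$$h(Y_n)\to h(Y)\quad\text{in probability.}\tag{6}$$

Call a Borel condition on $(x,y,z)$ *stable* if its truth values at $(X,Y_n,Z)$ and at $(X,Y,Z)$ differ with probability tending to zero. Finite Boolean combinations of stable conditions are stable. Conditions on $(x,z)$ alone are stable. So are conditions on $(y,z)$ alone, by (6) for each fixed $z$ and bounded convergence.

Every equation $h(y,z)=h'(x,z)$ between real Borel functions is also stable. By bounded convergence we may fix $z$, which we omit from the notation. There are two ways in which the truth values can differ.

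- The probability that $h(Y)\ne h'(X)$ but $h(Y_n)=h'(X)$ tends to zero by (6).
- If $h(Y)=h'(X)$, then by independence the common value is almost surely one of the countably many atoms $a$ of the law of $h(Y)$. For each $a$, applying (6) to the indicator of $\{h=a\}$ gives $\Pr(h(Y)=a\ne h(Y_n))\to0$. The sum over $a$ tends to zero by dominated convergence.

Keys can be coded by reals in a Borel way, so the same holds for equations between keys.

**The contradiction.** Split the event that the two runs end in different bits into countably many cases. Each case specifies the two bits, the lengths of the runs, and, for each step of the second run, which step of the first it repeats, if any.

Within a case, the seeds used by the second run are fixed coordinates of $z$. The case is therefore a finite Boolean combination of a condition on $(x,z)$, a condition on $(y,z)$, and equations of the above kind. So it is stable.

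By (5), each case has probability zero at $(X,Y_n,Z)$, and hence also at $(X,Y,Z)$. But $X-Y$ is almost surely irrational, so (5) says that the latter probabilities sum to $1/2$. This is a contradiction. ∎

### A.5 Proof of Theorem 7.1

Let $s$ be any countable set of facts with unique answers. Let $\delta_s(k)$ be the point mass at $s(k)$ if $s$ answers $k$, and $\delta(k)$ otherwise. Fix $m$ and $g$ as in Section 4. Put $H_s(D)=g(D)$ for $|D|=m$, and for shorter $D$ put
$$H_s(D)=\sum_{k\in\mathrm{Act}(\bar D)}\int\delta_s(k;\mathrm db)\,H_s(D\cdot k\langle b\rangle).$$
These functions are bounded uniformly in $s$. We have $H_I(\varnothing)=\int g\,\mathrm dW$, and $H_J(\varnothing)=N_g(J)$ for every outcome $J$. Two further properties follow by downward induction on $|D|$.

1. If $s^1\subseteq s^2\subseteq\cdots$ have union $s$, then $H_{s^n}(D)\to H_s(D)$. Indeed, $\delta_{s^n}(k)=\delta_s(k)$ for each fixed $k$ and all large $n$, so bounded convergence applies.
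2. If $s$ does not answer $l$, then $\int\delta(l;\mathrm dc)\,H_{s+l\langle c\rangle}(D)=H_s(D)$. For summands with $k\ne l$, use Fubini's theorem and induction. For $k=l$, use $H_{s+l\langle c\rangle}(D\cdot l\langle c\rangle)=H_s(D\cdot l\langle c\rangle)$, which holds because $l$ is never active again.

Exhaust the steps before $\alpha$ by finite sets. Property 1 then shows that $H_{s_\alpha}(\varnothing)$ is a measurable function of those steps.

Its expectation is preserved at successor stages by property 2. It is preserved at limit stages by property 1 and bounded convergence along a cofinal sequence. By Lemma 3.3(1), $s_\gamma$ is almost surely an outcome, so
$$\mathbb E\,N_g(s_\gamma)=\int g\,\mathrm dW.$$
Lemma 4.1 completes the proof. ∎

### A.6 Proof of Theorem 7.2

First fix a stratification. Let $K$ and $K'$ be the results before and after phase $i$. By Lemma 3.3(1), they are almost surely outcomes of $\mathcal G_{A_{i-1}}$ and $\mathcal G_{A_i}$.

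Define a memoryless sampler $\delta^K$ for $\mathcal G_{A_i}$. It uses $\delta(K|\mathrm{rd}(S),k)$ on the new symbols $S$, and any fixed kernel on the old ones. Let $H^K$ be the function of Section A.5 for $\delta^K$.

Since $K$ is known at the start of the phase, the argument of Section A.5 applies throughout the phase and gives
$$\mathbb E\,N_g(K')=\mathbb E\,H^K_K(\varnothing).$$
The integrand on the right is a measurable function of $K$, being the limit of $H^K_{K_n}(\varnothing)$ over the levels $K_n$. By Lemma 4.1, the law of $K$ therefore determines the law of $K'$. Induction on $i$ shows that all chases for this stratification agree.

Now draw an edge from each IDB symbol $S$ to every IDB symbol in the bodies of its rules, and to every symbol in $\mathrm{rd}(S)$. Each stratum is a union of strongly connected components, and no edge of the second kind lies within a component. Hence every order of the components that places dependencies first gives a stratification, and every stratification is refined by such an order.

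A chase for a refinement is also a chase for the original stratification, by concatenating phases. So refinement preserves the law.

Finally, any two such orders are connected by swaps of adjacent components with no edge between them. The orders before and after a swap both refine the stratification that merges those two components. They therefore give the same law. ∎
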